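# SPLICE: Provable Top-Down Decision Tree Learning beyond Product Distributions via Monotone Bound Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-down heuristics such as CART, ID3 and C4.5 grow a decision tree by choosing one greedy split at a time. For monotone targets they are known to compete with the best small tree, provided that the features are independent. Blanc, Lange and Tan (2020b) asked whether such guarantees hold for broad classes of dependent features. In this work, we answer the question for all totally positive (MTP₂) distributions, discrete or continuous, however strong their correlations. Our tool is a split certificate (SPLICE), which propagates endpoint bounds through a monotone sampler and strengthens the OSSS inequality for monotonic measures. We prove that gain-ratio splitting comes within $\varepsilon$ of the best tree with $s$ leaves, of any depth, using $s^{O(\log s/\varepsilon^2)}$ leaves. The sample size is logarithmic in the dimension and the running time is nearly linear in it. CART and ID3 meet the same size bound against balanced trees. Furthermore, we show that the size bound is tight for constant $\varepsilon$, that correlation makes greedy trees larger even for exactly representable targets, and that learning under mere positive association is as hard as distribution-free learning.

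## 1 Introduction

Decision trees are among the most widely used predictive models, and they are usually built from the top down (Breiman et al., 1984; Quinlan, 1993). The learner splits a leaf on the test that looks best by itself and never revisits the choice. This can fail badly: for the parity of two uniform bits, no single test is informative. It is therefore important to know when greedy splitting is reliable.

In particular, Blanc, Lange and Tan (2020b) proved that monotonicity of the target suffices when the features are independent. Under the uniform distribution, a greedy tree with $s^{O(\log s/\varepsilon^2)}$ leaves is within $\varepsilon$ of the best tree with $s$ leaves. They extended the result to product distributions on $\mathbb R^n$ and left other broad classes of distributions as an open problem. Dependence creates two difficulties. An irrelevant feature can outscore every relevant one. Also, a test that is balanced at the root can be almost determined further down, so a small tree may perform very many such tests.

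Our approach has an analogue in robustness certification. Kang et al. (2024) certify a reasoning component that couples Bernoulli inputs through weighted implication rules. They observe that its partition functions are monotone in each input probability, so evaluation at endpoints bounds the effect of every perturbation. We regard the information revealed by a decision tree as such a perturbation. We ask: *Can endpoint bounds certify that a good split exists whenever a good tree exists? Does greedy induction then succeed under arbitrarily strong positive dependence?*

In this work, we answer both questions affirmatively. We first prove a certificate that bounds the predictive power of a whole tree by that of its individual tests (Theorem 1). We then derive end-to-end guarantees for impurity gain (Theorem 2), for perturbed data laws (Theorem 3), and for gain ratio with finite samples (Theorem 4). Finally, we show that the size bound is tight (Theorem 5) and that positive association is too weak an assumption (Theorem 6).

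**Related work.** O'Donnell, Saks, Schramm and Servedio (2005) proved that every small tree has an influential variable under product measures (the OSSS inequality). Duminil-Copin, Raoufi and Tassion (2019) extended this to monotonic measures, and Hutchcroft (2020) gave a two-function form. These extensions charge a test by its probability of being queried. Their total charge can be linear in $s$, whereas ours is logarithmic. Our proof refines the hybrid argument of Duminil-Copin et al. The use of impurity as a potential follows Kearns and Mansour (1999) and Blanc et al. (2020b). More literature is reviewed in Appendix B.

## 2 Preliminaries

Let $X\sim\mu$ take values in $\mathbb R^n$, let $Y\in\{0,1\}$, and let $f(x)=\mathbb P[Y=1\mid X=x]$. A Borel function is *monotone* if it is nondecreasing in every coordinate. Logarithms are base 2, $H$ is binary entropy, and $s\ge2$.

We call $\mu$ **MTP₂** if it has a density $\rho$, with respect to a product of $\sigma$-finite measures, such that
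$$\rho(x\vee x')\,\rho(x\wedge x')\ge\rho(x)\,\rho(x')\qquad\text{for all }x,x'.$$
We use two classical facts (Fortuin et al., 1971; Karlin and Rinott, 1980):

- An MTP₂ law is *associated*: $\operatorname{Cov}(\varphi,\psi)\ge0$ for all bounded monotone $\varphi,\psi$.
- Marginals of an MTP₂ law are MTP₂.

The class contains product laws, Gaussians whose precision matrix has nonpositive off-diagonal entries, and ferromagnetic Ising models at any temperature, with arbitrary fields and hidden variables. It also contains each reasoning distribution of Kang et al. (2024), since the indicator of a rule $a\Rightarrow b$ is the supermodular function $1-a+ab$.

A *test* is a function $e(x)=\mathbb 1[x_j>t]$. A *cell* is a set specified by the answers to finitely many tests. We identify tree nodes with their cells and write $f_B=\mathbb E[f\mid B]$. With optimal leaf labels, a tree or partition $T$ has error
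$$\operatorname{err}(T)=\sum_{L}\mu(L)\min(f_L,1-f_L).$$
Let $\mathrm{opt}_s$ be the infimum of this error over trees with at most $s$ leaves.

Fix one of the standard impurities: $G(q)=4q(1-q)$, $H(q)$, or $2\sqrt{q(1-q)}$. Suppose that $e$ divides $B$ into $B_0,B_1$, with $\pi=\mu(B_1\mid B)\in(0,1)$. Define
$$\Delta_B(e)=f_{B_1}-f_{B_0},$$
$$\operatorname{gain}_B(e)=G(f_B)-\pi G(f_{B_1})-(1-\pi)G(f_{B_0}),\qquad \operatorname{ratio}_B(e)=\frac{\operatorname{gain}_B(e)}{H(\pi)}.$$
CART and ID3 score tests by gain, and C4.5 scores them by ratio. For each of the three impurities, $G(q)+2q^2$ is concave, so
$$\operatorname{gain}_B(e)\ge2\pi(1-\pi)\Delta_B(e)^2.\tag{1}$$
The test is *$\eta$-balanced* in $B$ if $\pi\in[\eta,1-\eta]$. We drop the subscript $B$ when $B=\mathbb R^n$.

## 3 A Monotone Pipeline for Split Certification

### 3.1 Overview of SPLICE

We measure what a tree $T$, with leaves $L$, reveals about the target inside a cell $B$ by
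$$D_B(T)=\sum_L\mu(L\mid B)\,|f_{B\cap L}-f_B|.$$
SPLICE bounds this quantity in three stages. We first express test answers as outputs of a sampler driven by independent coins. We then bound the effect of biasing one coin by the effect of moving it to an endpoint. Finally, we add these bounds over the nodes of $T$.

### 3.2 Reasoning via a Monotone Sampler

For tests $e_1,\dots,e_t$, put $Z=(e_1(X),\dots,e_t(X))$. Call $y$ *feasible* if $\mathbb P[Z=y]>0$. Given coins $u_1,\dots,u_t\in(0,1)$, the **sampler** sets
$$y_i=\mathbb 1\big[u_i<\mathbb P[Z_i=1\mid Z_{<i}=y_{<i}]\big]$$
and outputs $\mathbb E[f\mid Z=y]$. Its answer string $y$ is always feasible. With independent uniform coins, $y$ has the law of $Z$.

**Lemma 1 (Monotonicity within the Sampler).** *Let $\mu$ be MTP₂ and let $\varphi$ be bounded and monotone. For feasible $y\le y'$,*
$$\mathbb E[\varphi\mid Z=y]\le\mathbb E[\varphi\mid Z=y'].$$

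**Lemma 2 (Endpoint Bounds).** *Let $\mu$ be MTP₂, let $f$ be monotone, and let $e$ be a further test with $\pi=\mathbb P[e=1]\in(0,1)$. Put $q_y=\mathbb P[e=1\mid Z=y]$. Let $\Delta_y=\Delta_{\{Z=y\}}(e)$ if $0<q_y<1$, and $\Delta_y=0$ otherwise. Then*
$$\mathbb E[(1-q_Z)\Delta_Z]\le(1-\pi)\Delta(e),\qquad \mathbb E[q_Z\Delta_Z]\le\pi\Delta(e).$$

*Remarks.* Lemma 1 plays the role of the monotonicity lemma of Kang et al. (2024). The left sides in Lemma 2 are the average effects of moving the last coin to its two endpoints. The right sides involve only the test $e$, so they are valid whatever tests came before it.

## 4 Certifiably Accurate Top-Down Induction

We certify a single split in Section 4.1 and the whole tree in Section 4.2. All proofs are in the appendices.

### 4.1 Certification of a Single Split

**Theorem 1 (Split Certificate).** *Let $\mu$ be MTP₂, let $f$ be monotone, and let $T$ be a finite tree. For an internal node $v$ with test $e_v$, put $p_v=\mathbb P[e_v=1\mid X\in v]$ and $\pi_v=\mathbb P[e_v=1]$. Then*
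$$D(T)\le2\sum_v\mu(v)\,\kappa(p_v,\pi_v)\,\Delta(e_v),\qquad \kappa(p,\pi)=\min\{p(1-\pi),\ \pi(1-p)\},$$
*where the sum is over nodes with $\mu(v)>0$ and $0<p_v<1$.*

*Remarks.* The bound $\kappa\le\pi(1-\pi)$ recovers the covariance inequality of Duminil-Copin et al. (2019) and Hutchcroft (2020). The bound $\kappa\le p(1-p)$ charges each test only for the uncertainty that remains when the tree performs it. It gives $D(T)\le\frac12\log s\cdot\sup_e\Delta(e)$ for every tree with $s$ leaves.

**Illustrative example.** With probability $1/2$, let all of $r$ bits equal one. Otherwise, draw them independently with mean $1/r$. This law is MTP₂. Let $f$ be the OR of the bits, computed by reading them in order. Every bit is queried with constant probability and has constant covariance with $f$, so the covariance bound is $\Omega(r)$. Below the root, however, $p_v=1/r$. The bound of Theorem 1 is therefore $O(1)$.

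**Corollary 1 (Certified Gain and Ratio).** *Under the same assumptions, let $T$ have at most $s$ leaves and depth at most $k$. For a cell $B$ of positive mass, let $\Gamma_B$ be the supremum of the gain. Let $R_B^\eta$ be the supremum of the ratio over $\eta$-balanced tests. Take empty suprema to be zero. Then*
$$D_B(T)\le\sqrt{k\log s\cdot\Gamma_B/2},\qquad D_B(T)\le\log s\cdot\sqrt{R_B^\eta/2}+2s\eta.$$

### 4.2 End-to-End Guarantees

*Best-first induction* starts with a single leaf and repeatedly makes the split that maximizes $\mu(B)\operatorname{gain}_B(e)$ over leaves $B$ and tests $e$. We allow any split that attains half the supremum. The procedure stops early if the supremum is zero.

**Theorem 2 (Guarantee for Impurity Gain).** *Let $\mu$ be MTP₂ and let $f$ be monotone. Let $T$ have at most $s$ leaves and depth at most $k$. After $\lceil\exp(k\log s/\varepsilon^2)\rceil$ splits, or upon stopping, best-first induction has error at most $\operatorname{err}(T)+\varepsilon$.*

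*Remarks.* For $k=O(\log s)$, the size is $s^{O(\log s/\varepsilon^2)}$. This is the uniform-distribution bound of Blanc et al. (2020b), for the same algorithm. It involves no mixing time, condition number, or lower bound on the density.

**Theorem 3 (Guarantee under Perturbations).** *Suppose that the law of $(X,Y)$ is within total variation distance $\zeta$ of a law with MTP₂ features and a monotone target. Let $T$ have depth at most $k$. After $\lceil\exp(k^2/\varepsilon^2)\rceil$ splits, or upon stopping, best-first induction has error at most*
$$\operatorname{err}(T)+\varepsilon+6(k+1)\zeta.$$

*Remarks.* Gains and errors here refer to the perturbed law. Thus both assumptions may fail on a small part of the data, even one chosen adversarially.

We next remove the depth restriction and work with samples. *Gain-ratio induction* with parameters $(\eta,\theta)$ splits every leaf of empirical mass at least $\theta$ that has an empirically $\eta$-balanced test. Among those tests, it chooses one of largest empirical ratio. It labels each final leaf by majority vote.

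**Theorem 4 (Finite-Sample Guarantee for Gain Ratio).** *Let $\mu$ be MTP₂, let $f$ be monotone, and let $\varepsilon,\delta\in(0,1/2)$. Set*
$$\eta=\frac{\varepsilon}{16s},\qquad A=\frac{16\log^2s}{\varepsilon^2},\qquad \theta=\tfrac12\exp(-A)\,(\varepsilon/4)^{\log(2/\eta)}.$$
*Given $N=s^{O(\log s/\varepsilon^2)}\log(n/\delta)$ independent samples, gain-ratio induction returns a classifier with error at most $\mathrm{opt}_s+\varepsilon$, with probability at least $1-\delta$. The tree has $s^{O(\log s/\varepsilon^2)}$ leaves and is built in $s^{O(\log s/\varepsilon^2)}\,nN\log N$ arithmetic operations. All implicit constants are absolute.*

*Remarks.* The labels may be noisy, and the target need not be close to any small tree. To our knowledge, the best previous guarantee covering all MTP₂ laws was the distribution-free algorithm of Ehrenfeucht and Haussler (1989). It takes time $n^{O(\log s)}$ and assumes that the target is exactly a tree. For constant $\varepsilon$, Theorem 4 gives polynomial time up to $s=2^{O(\sqrt{\log n})}$.

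## 5 Theoretical Analysis of the Limits of SPLICE

### 5.1 Comparison between Dependent and Independent Features

Call a tree *greedy* if each of its internal nodes uses a test with at least half the maximum gain, or at least half the maximum ratio, in that cell. The order of growth and the stopping rule are arbitrary.

**Theorem 5 (Price of Correlation).** *For all large $w$ and $m=2^w$, there are an MTP₂ law on a Boolean cube and a monotone Boolean target with the following properties.*

1. *The target is computed exactly by a tree with at most $(w+1)^m$ leaves.*
2. *A tree of depth $400m$ has error at most $1/100$.*
3. *Every greedy tree with error below $1/20$ has $2^{\Omega(m^2)}$ leaves.*

*Remarks.* Taking $s=2^{400m}$ shows that greedy trees can need $s^{\Omega(\log s)}$ leaves for constant $\varepsilon$. This matches Theorems 2 and 4.

Taking $s=(w+1)^m$ gives the lower bound $s^{\Omega(\log s/(\log\log\log s)^2)}$ for a target with $\mathrm{opt}_s=0$. Under the uniform distribution, such monotone targets need only $s^{O(\sqrt{\log s}/\varepsilon)}$ leaves (Blanc et al., 2020a). Correlation therefore changes the realizable rate, although it preserves the agnostic upper bound.

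### 5.2 Comparison between Total Positivity and Association

**Theorem 6 (Association Does Not Help).** *Let $\nu$ be any law on $\{0,1\}^n$, and let $g$ be any Boolean function computed by a tree with $s$ leaves. There are an associated law $\mu$ on $\{0,1\}^{2n}$ and a monotone Boolean target $f$ with $\mathrm{opt}_{2s+2}=0$ such that:*

1. *one labeled sample from $(\nu,g)$ simulates one from $(\mu,f)$;*
2. *a classifier with error $\varepsilon$ for $(\mu,f)$ yields one with error at most $3\varepsilon$ for $(\nu,g)$.*

*Remarks.* An extension of Theorem 4 to associated laws would learn every function of $r$ variables, under every distribution, to constant error in time $2^{O(r^2)}\operatorname{poly}(n)$. Statistical query algorithms cannot do this, because $r$-variable parities have statistical query complexity $n^{\Omega(r)}$ (Blum et al., 1994). Total positivity avoids the obstruction because it keeps every cell associated.

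**Conclusion.** We have extended the guarantees for top-down induction of monotone targets from product distributions to all MTP₂ distributions. The extension rests on a split certificate obtained from endpoint bounds, and the resulting tree size is optimal for greedy splitting at constant accuracy.

# Appendix

## A Discussions, Limitations, and Future Work

**Limitations.** The target and the dependence must be monotone with respect to the same orientation of the coordinates. Theorems 2, 3 and 5 concern population scores. Theorem 4 analyzes the gain-ratio rule with minimum-size constraints, without the other heuristics of the C4.5 software.

**Future work.** Under the uniform distribution, a non-greedy algorithm learns monotone trees to constant accuracy in polynomial time (O'Donnell and Servedio, 2007). Whether this is possible under every MTP₂ law remains open.

## B More Related Work

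Brutzkus et al. (2020) analyze ID3 under smoothed product laws. Blanc et al. (2022) prove noise tolerance of impurity-based induction, and our proof of Theorem 3 follows their idea of averaging the perturbation over leaves. The recent analysis of Soltani Moakhar et al. (2026) also concerns product spaces.

For dependent features, Klusowski and Tian (2024) compare CART with additive models, and Chi et al. (2022) assume that every cell has a sufficiently good split. Without distributional assumptions, polynomial-time learning of trees is ruled out under a cryptographic assumption (Vardi, 2026). On binary features, $\Delta(e)$ is the conditional influence of Graham and Grimmett (2006).

## C Omitted Proofs in Section 3

If a set $S$ of positive mass is closed under $\vee$ and $\wedge$, then $\rho\mathbb 1_S$ satisfies the MTP₂ inequality. Hence $\mu(\cdot\mid S)$ is MTP₂. In particular, this holds for every cell.

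### C.1 Proof of Lemma 1

Assume $y\ne y'$. Tests commute with $\vee$ and $\wedge$, so $S=\{Z\in\{y,y'\}\}$ is closed under both operations. Thus $\mu(\cdot\mid S)$ is associated. Choose $i$ with $y_i=0$ and $y_i'=1$. On $S$, the test $e_i$ is the indicator of $Z=y'$. The inequality $\operatorname{Cov}(\varphi,e_i\mid S)\ge0$ is therefore the claim. ∎

### C.2 Proof of Lemma 2

Write $F(y)=\mathbb E[f\mid Z=y]$ and $F(y,1)=\mathbb E[f\mid Z=y,e=1]$. On feasible strings, define
$$\varphi(y)=\begin{cases}F(y,1),&q_y>0,\\ F(y),&q_y=0.\end{cases}$$
In all cases, $\varphi(y)-F(y)=(1-q_y)\Delta_y$. This is nonnegative by Lemma 1.

We claim that $\varphi$ is monotone on feasible strings. Let $y\le y'$. Lemma 1 gives $q_y\le q_{y'}$. If $q_y>0$, both $(y,1)$ and $(y',1)$ are feasible, and Lemma 1 gives $\varphi(y)\le\varphi(y')$. If $q_y=0$, then $\varphi(y)=F(y)\le F(y')\le\varphi(y')$.

Extend $\varphi$ to any string by its maximum over the feasible strings below it, or by zero if there are none. Then $\varphi(Z)$ is a monotone function of $X$. Association gives
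$$\mathbb E\varphi(Z)\le\mathbb E[\varphi(Z)\mid e=1]=\mathbb E[f\mid e=1].$$
Subtracting $\mathbb Ef$ proves the first inequality. The second follows from the same argument after reversing the order, exchanging the answers 0 and 1, and replacing $f$ by $1-f$. ∎

## D Omitted Proofs in Section 4

### D.1 Proof of Theorem 1

Delete null nodes and contract nodes with $p_v\in\{0,1\}$. Neither side of the inequality changes. Let $k$ be the depth, and let $U_1,\dots,U_k,V_1,\dots,V_k$ be independent and uniform on $(0,1)$.

**Step 1: hybrids.** Walk down $T$ from the root $v_1$. At an internal node $v_i$, follow the branch $a_i=\mathbb 1[U_i<p_{v_i}]$. After $\tau$ steps the walk reaches a leaf $L$, distributed as the leaf of $X$.

For $0\le i\le k$, run the sampler on the tests $e_{v_1},\dots,e_{v_\tau}$, using coin $V_t$ at steps $t\le i$ and coin $U_t$ at steps $t>i$. Call the output $M_i$. Every run uses the tests chosen by the walk, regardless of its own answers.

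Run 0 reproduces the walk, so $M_0=f_L$. Run $k$ uses coins independent of $L$, so $\mathbb E[M_k\mid L]=\mathbb Ef$. With $\mathcal F_i=\sigma(L,U_{>i},V_{<i})$, Jensen's inequality gives
$$D(T)=\mathbb E\big|\mathbb E[M_0-M_k\mid L]\big|\le\sum_{i=1}^k\mathbb E\big|\mathbb E[M_{i-1}-M_i\mid\mathcal F_i]\big|.\tag{2}$$

**Step 2: one coin.** If $\tau<i$, then $M_{i-1}=M_i$. Otherwise, fix $v_i=v$ and $V_{<i}$. Runs $i-1$ and $i$ then share their first $i-1$ answers, which we call $y$. Put $p=p_v$, and let $q=q_y$ be the conditional probability of $e_v=1$ given those answers. If $q\in\{0,1\}$, the two runs coincide, so assume $0<q<1$.

Let $W_b$ be the output when the first $i$ answers are set to $(y,b)$ and the remaining answers use $U_{>i}$. Both $W_0$ and $W_1$ are $\mathcal F_i$-measurable. By Lemma 1, ordered answer strings have ordered conditional probabilities for the next test. They therefore stay ordered when extended with the same coin. Applying Lemma 1 to $f$ at the end gives $W_1\ge W_0$.

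Given $v$ and $a_i$, the rest of the walk depends only on $U_{>i}$. Hence, given $\mathcal F_i$, the coin $U_i$ is uniform on the interval specified by $a_i$, and $V_i$ is uniform on $(0,1)$. Therefore
$$\mathbb E[M_{i-1}-M_i\mid\mathcal F_i]=\big(\mathbb P[U_i<q\mid a_i]-q\big)(W_1-W_0).\tag{3}$$

**Step 3: later coins.** For $t>i$, the event $t\le\tau$ and the test $e_{v_t}$ are determined before $U_t$ is drawn. In the run defining $W_b$, the conditional mean of $f$ given the answers so far is therefore a martingale from step $i$ onward. Since $\tau\le k$, optional stopping gives
$$\mathbb E[W_1-W_0\mid v_i=v,\ a_i,\ V_{<i}]=\Delta_y.$$
This value does not depend on $a_i$. The first factor in (3) has mean zero, and its positive part has mean $\min(p,q)-pq=\kappa(p,q)$. Since $W_1\ge W_0$, the expected absolute value of (3), given $v_i=v$ and $V_{<i}$, equals
$$2\kappa(p_v,q_y)\Delta_y.$$

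**Step 4: earlier coins.** The coins $V_{<i}$ are independent of the walk. Given $v_i=v$, the string $y$ thus has the law of the answers $Z$ of a fresh sample to the tests above $v$. Lemma 2 gives
$$\mathbb E[\kappa(p_v,q_Z)\Delta_Z]\le\min\big\{p_v\,\mathbb E[(1-q_Z)\Delta_Z],\ (1-p_v)\,\mathbb E[q_Z\Delta_Z]\big\}\le\kappa(p_v,\pi_v)\Delta(e_v).$$
The walk visits $v$ with probability $\mu(v)$. Substituting into (2) completes the proof. ∎

### D.2 Proof of Corollary 1

Since $\mu(\cdot\mid B)$ is MTP₂, we may take $B=\mathbb R^n$. We use
$$\sum_v\mu(v)\le\min(k,s),\qquad \sum_v\mu(v)H(p_v)\le\log s,\qquad 4p(1-p)\le H(p).$$
The middle sum is the entropy of the leaf, by the chain rule.

**Gain.** A minimum is at most a geometric mean, so $\kappa(p,\pi)\le\sqrt{p(1-p)\pi(1-\pi)}$. By (1),
$$2\kappa(p_v,\pi_v)\Delta(e_v)\le\sqrt{H(p_v)\,\Gamma/2}.$$
Theorem 1 and Cauchy–Schwarz give the first claim.

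**Ratio.** We first show that
$$\frac{\kappa(p,\pi)^2H(\pi)}{\pi(1-\pi)}\le p(1-p)H(p)\le\frac{H(p)^2}{4}.\tag{4}$$
By the symmetry $(p,\pi)\mapsto(1-p,1-\pi)$, assume $p\le\pi$. The left side is then $p^2(1-\pi)H(\pi)/\pi$. Both $1-\pi$ and $H(\pi)/\pi$ are nonincreasing, so this is largest at $\pi=p$. That proves (4).

If $e_v$ is $\eta$-balanced, (1) gives
$$\Delta(e_v)^2\le\frac{R^\eta H(\pi_v)}{2\pi_v(1-\pi_v)}.$$
By (4), $2\kappa(p_v,\pi_v)\Delta(e_v)\le H(p_v)\sqrt{R^\eta/2}$. For any other test, $\kappa\le\eta$ and $\Delta\le1$. Summing over $v$ gives the second claim. ∎

### D.3 Proof of Theorem 2

For any data law and any finite partition $\mathcal B$ into cells,
$$\operatorname{err}(\mathcal B)\le\operatorname{err}(T)+\sum_{B\in\mathcal B}\mu(B)D_B(T).\tag{5}$$
Indeed, $q\mapsto\min(q,1-q)$ is 1-Lipschitz, so refining $\mathcal B$ by $T$ lowers its error by at most the sum in (5). The same function is concave, so refinement never increases error. The common refinement therefore has error at most $\operatorname{err}(T)$.

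Suppose that the final error exceeds $\operatorname{err}(T)+\varepsilon$. Then so does every earlier error. By (5), Corollary 1 and Jensen's inequality, the leaves at every stage satisfy
$$\sum_B\mu(B)\Gamma_B>\frac{2\varepsilon^2}{k\log s}.$$
The procedure therefore does not stop early. Before split $i$ there are $i$ leaves, so that split lowers the potential $\sum_B\mu(B)G(f_B)$ by more than $\varepsilon^2/(ik\log s)$.

The potential lies in $[0,1]$. After $t\ge\exp(k\log s/\varepsilon^2)$ splits, its total decrease exceeds $\varepsilon^2\ln t/(k\log s)\ge1$, a contradiction. ∎

### D.4 Proof of Theorem 3

Let $P$ be the ideal law and $P'$ the actual law. Primes denote quantities computed under $P'$. For a cell with $P'(B)>0$, let $\zeta_B$ be the total variation distance between the conditional laws on $B$. Set $\zeta_B=1$ if $P(B)=0$. The triangle inequality gives
$$2P'(B)\zeta_B\le\|(P'-P)\mathbb 1_B\|_1+|P'(B)-P(B)|.$$
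Hence $\sum_BP'(B)\zeta_B\le2\zeta$ for every partition.

Suppose $P(B)>0$. For any tree $S$ with leaves $L$,
$$D_B(S)=\sum_L\big|\mathbb E[(Y-f_B)\mathbb 1_L\mid B]\big|.$$
Changing the law in the expectations changes this by at most $2\zeta_B$. Changing $f_B$ to $f'_B$ changes it by at most $\zeta_B$. Thus $|D'_B(S)-D_B(S)|\le3\zeta_B$.

Regard a test $e$ as a tree with one split. Then $D_B(e)=2\pi(1-\pi)|\Delta_B(e)|$. Theorem 1 with $\kappa\le\pi(1-\pi)$ gives $D_B(T)\le k\sup_eD_B(e)$. Also, (1) gives $D'_B(e)\le\sqrt{\Gamma'_B/2}$. Therefore
$$D'_B(T)\le k\sqrt{\Gamma'_B/2}+3(k+1)\zeta_B.$$
This bound holds trivially when $P(B)=0$.

By (5), excess error above $\varepsilon+6(k+1)\zeta$ forces $\sum_BP'(B)\Gamma'_B>2\varepsilon^2/k^2$. The potential argument of D.3 finishes the proof. ∎

### D.5 Proof of Theorem 4

Let $\hat T$ be the output. Every leaf has empirical mass at least $\theta\eta$, so both its size and its depth are at most $d=\lceil1/(\theta\eta)\rceil$. We have
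$$\log d=O\big(A+\log(s/\varepsilon)\log(1/\varepsilon)\big)=O(\log^2s/\varepsilon^2).$$
Sorting each feature at each node gives the stated running time.

**Step 1: sampling error.** Put $\gamma=c_0\theta\eta^5/A^2$, for a small absolute constant $c_0$. Consider the sets $B\times\{0\}$, $B\times\{1\}$ and $B\times\{0,1\}$, where $B$ is specified by at most $d+1$ tests. They induce at most $3(2n(N+1))^{d+1}$ patterns on $N$ points. The Vapnik–Chervonenkis inequality bounds the probability of a deviation above $\gamma$ by $4\exp(-N\gamma^2/8)$ times the number of patterns on $2N$ points. Thus
$$N=O\big(\gamma^{-2}(d\log(nd/\gamma)+\log(1/\delta))\big)$$
samples make all these empirical masses $\gamma$-accurate with probability at least $1-\delta$. This is within the stated sample bound. Fix such a sample.

In a node of empirical mass at least $\theta$, each split probability is estimated within $2\gamma/\theta\le\eta/2$. So every truly $2\eta$-balanced test is eligible, and every eligible test is truly $\eta/2$-balanced.

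For an eligible test, the label means in the node and its children are estimated within $\gamma'=2\gamma/(\theta\eta)$. Both $G$ and $H$ are Hölder continuous with exponent $1/2$. The true and empirical split entropies are at least $\eta$. The ratio is therefore estimated within $O(\sqrt{\gamma'}/\eta^2)$, which is at most $1/(2A)$ when $c_0$ is small enough.

For an internal node $B$ of $\hat T$, let $r_B$ and $\pi_B$ be the true ratio and split probability of its test. Then $R_B^{2\eta}\le r_B+1/A$. For a leaf, put $r_B=0$. A leaf of true mass above $2\theta$ has no eligible test, so $R_B^{2\eta}=0$ there.

Fix any tree $T$ with at most $s$ leaves. Corollary 1 now gives, for every node $B$ of $\hat T$,
$$D_B(T)\le\log s\cdot\sqrt{(r_B+1/A)/2}+\frac\varepsilon4+\mathbb 1[\mu(B)\le2\theta].\tag{6}$$

**Step 2: a cut with small ratio.** Let $C(B)$ be the sum of $H(\pi_{B'})$ over the strict ancestors $B'$ of $B$. For $a\in[0,A]$ and a fresh $X\sim\mu$, let $B_a$ be the first node $B$ on the path of $X$ that is a leaf or satisfies $C(B)+H(\pi_B)>a$.

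The possible values of $B_a$ form a partition $\mathcal B_a$ that $\hat T$ refines, and $C(B_a)\le a$. An internal node $B$ belongs to $\mathcal B_a$ exactly when $C(B)\le a<C(B)+H(\pi_B)$. Hence
$$\int_0^A\mathbb E\,r_{B_a}\,da\le\sum_{B\text{ internal}}\mu(B)H(\pi_B)r_B\le1,$$
because the sum is the total impurity decrease. Fix $a$ with $\mathbb E\,r_{B_a}\le1/A$.

**Step 3: small cells are rare.** Put $\beta=1/\log(2/\eta)$. At an internal node $B$, let $z\in\{\pi_B,1-\pi_B\}$ be the conditional probability of the branch taken by $X$. Since $z\ge\eta/2$, we have $\beta\log(1/z)\in[0,1]$. The inequality $2^u\le1+u$ on $[0,1]$ gives
$$\mathbb E[z^{-\beta}\mid X\in B]\le1+\beta H(\pi_B)\le\exp(\beta H(\pi_B)).$$
Thus $\mu(B)^{-\beta}\exp(-\beta C(B))$ is a supermartingale along the path, with initial value 1. Stopping at $B_a$ gives $\mathbb E\,\mu(B_a)^{-\beta}\le\exp(\beta A)$. By Markov's inequality,
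$$\mathbb P[\mu(B_a)\le2\theta]\le(2\theta\exp(A))^\beta=\varepsilon/4.$$

**Step 4: total error.** Average (6) over $\mathcal B_a$, and apply Jensen's inequality and (5):
$$\operatorname{err}(\hat T)\le\operatorname{err}(\mathcal B_a)\le\operatorname{err}(T)+\frac{\log s}{\sqrt A}+\frac\varepsilon4+\frac\varepsilon4=\operatorname{err}(T)+\frac{3\varepsilon}4.$$
Using empirical majority labels adds at most $2\gamma$ per leaf, and so at most $2\gamma/(\theta\eta)\le\varepsilon/4$ in total. Taking the infimum over $T$ completes the proof. ∎

## E Omitted Proofs in Section 5

### E.1 Proof of Theorem 5

**Construction.** Let $x$ consist of $m$ blocks of $w$ bits, and let $K(x)$ count the all-ones blocks. The target is the tribes function $f=\mathbb 1[K\ge1]$.

Draw a hidden fair bit $\omega$. Given $\omega$, draw $x$ with probability proportional to $2^{\omega K(x)}$. The blocks are then independent. Each is all ones with probability $1/m$ if $\omega=0$, and with probability $2/(m+1)$ if $\omega=1$.

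Put $\lambda=C_1/m$ for a large constant $C_1$, and take $m$ large enough that $\lambda\le1/8$. Add $t=\lfloor1/(64\lambda^2)\rfloor$ *decoy* features. Given $(\omega,x)$, they are independent, and each equals $\omega$ with probability $(1+\lambda)/2$.

The joint log-density, including $\omega$, is a multilinear polynomial whose coefficients of degree at least two are nonnegative. It is therefore supermodular, and the marginal law of the features is MTP₂.

**Small trees.** Read each block until its first zero, and stop upon finding an all-ones block. This computes $f$ with at most $(w+1)^m$ leaves.

For either value of $\omega$, each block pattern has probability at most twice its uniform probability. The expected number of queries is therefore at most $4m$. By Markov's inequality, truncation at depth $400m$ has error at most $1/100$.

**Decoys win.** Let $f_b=\mathbb E[f\mid\omega=b]$. As $m\to\infty$, we have $f_0\to1-\exp(-1)$ and $f_1\to1-\exp(-2)$. For large $m$, both lie in $[0.62,0.88]$, and $f_1-f_0\ge0.2$.

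Consider a cell specified by decoys alone, in which the posterior $q=\mathbb P[\omega=1\mid\text{cell}]$ lies in $[1/4,3/4]$. An unused decoy has covariance $q(1-q)(f_1-f_0)\lambda$ with $f$. So $\Delta\ge0.15\lambda$, and by (1) its gain is $\Omega(\lambda^2)$.

Now take a block bit $x_j$, and let $I$ indicate that its block is all ones. Given $I$, the bit is independent of $f$ and of the decoys. Hence, within the cell,
$$0\le\operatorname{Cov}(f,x_j)\le\operatorname{Cov}(f,I)\le2/m.$$
Its split probability is $1/2+O(1/m)$, so $\Delta=O(1/m)$. The conditional label means lie in $[0.6,0.9]$, where $G''$ is bounded. Its gain is therefore $O(m^{-2})$, with a constant independent of $C_1$.

All these splits have entropy in $[1/2,1]$. For large $C_1$, an unused decoy beats every block bit by a factor greater than two, under both scores. A greedy tree that splits such a cell must use a decoy whenever one remains.

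**Many leaves are needed.** Follow a random input down a greedy tree. Stop when it reaches a leaf, reaches depth $t$, or has posterior outside $[1/4,3/4]$. Only decoys have been queried up to that point.

The posterior is a martingale starting at $1/2$. Its increments have magnitude at most $q(1-q)\lambda/((1-\lambda)/2)\le\lambda$. By Chebyshev's inequality, the probability of stopping outside the interval is at most $16t\lambda^2\le1/4$.

A cell specified by $t$ decoys has mass at most $(3/4)^t$. If the tree has at most $\frac14(4/3)^t$ leaves, the probability of stopping at depth $t$ is also at most $1/4$.

In that case, at least half the mass lies in leaves specified by decoys alone. Their label means lie in $[f_0,f_1]$, so their conditional error is at least $1/10$. The total error is at least $1/20$. Since $t=\Omega(m^2)$, the claim follows. ∎

### E.2 Proof of Theorem 6

Let $\tilde\nu$ be the law of $(x,\mathbf 1-x)$ for $x\sim\nu$, and set
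$$\mu=\tfrac13(\delta_{\mathbf 0}+\tilde\nu+\delta_{\mathbf 1}).$$

**Association.** It suffices to check indicators of nonempty proper up-sets $S,S'$. Both sets contain $\mathbf 1$ and omit $\mathbf 0$. Put $a=\tilde\nu(S)$ and $a'=\tilde\nu(S')$. If $a+a'\le1$, then
$$\mu(S)\mu(S')=\frac{(1+a)(1+a')}9\le\frac14<\frac13\le\mu(S\cap S').$$
Otherwise, apply the same calculation to the complements, which have the same covariance.

**The target.** The points $(x,\mathbf 1-x)$ form an antichain. Hence the values
$$f(\mathbf 0)=0,\qquad f(x,\mathbf 1-x)=g(x),\qquad f(\mathbf 1)=1$$
extend to a monotone Boolean function.

Query coordinates $1$ and $n+1$. If they agree, output their common value. Otherwise, run the tree for $g$. This tree has at most $2s+2$ leaves and zero error under $\mu$.

**The reduction.** Given $(x,g(x))$, output one of $(\mathbf 0,0)$, $((x,\mathbf 1-x),g(x))$ and $(\mathbf 1,1)$ uniformly at random. This is a sample from $(\mu,f)$. Since $\mu\ge\tilde\nu/3$, a classifier $h$ with error $\varepsilon$ yields the classifier $x\mapsto h(x,\mathbf 1-x)$, with error at most $3\varepsilon$ under $\nu$. ∎
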